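# Data-Driven Power Control with Finite Packets: An Exact Stability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor observes a linear Gaussian system and sends $K$-bit packets over an acknowledged link whose drop probability decays exponentially in the transmission power. As in the scheme of Wu, Li, Quevedo, Lau and Shi, the power may depend on the measurements, but its mean given everything the estimator has received may never exceed a baseline. No peak limit is prescribed. For a constant baseline we determine, apart from the boundary case, when the mean-square estimation error can be kept bounded. For every $j$, the total growth rate of the $j$ fastest modes must lie below both the Shannon capacity of the link and a Rényi entropy of order $1+2/j$. Consequently, in fixed dimension and as the spectral radius decreases to one, packets with no payload need asymptotically the same normalized baseline as packets of any length.

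## 1 Introduction

A wireless sensor spends much of its energy on transmission, so it is natural to give more power to more informative packets. Gatsis *et al.* [2] let the power depend on the plant state. Wu *et al.* [1] made the estimator use the fact that a lost packet then carries information. Their controller is quadratic in the innovation, keeps the posterior Gaussian, and does at least as well as a baseline controller. It respects the baseline in a strong sense: the expected power is bounded *conditionally on the estimator's information*, in every slot. Its tuning was improved in [3]. Optimal controllers for a weighted sum of power and error were studied in [4,5]. All these works treat a received packet as an exact real vector, and [1] leaves unstable plants open.

Finite packets are the subject of data-rate theorems. Nair and Evans [6] treated noiseless links. Minero *et al.* [7] treated links with a random rate, which covers drops that are independent of the data. Sahai and Mitter [8] characterized scalar stabilization over noisy links by the anytime capacity, an operational quantity that is hard to evaluate. Khojasteh *et al.* [9] stabilized an undisturbed scalar plant in probability by timing alone. For their channel they left open vector plants, disturbances, and the joint use of timing and payload.

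These results do not say how far the approach of [1] can be taken with finite packets. To our knowledge, no tight condition under its power constraint was known for any finite $K$, even for scalar plants. This paper gives one, for detectable and stabilizable Gaussian plants, a constant baseline, error-free acknowledgements and no prescribed peak power. The contributions are the following.

1. We bound the estimation error from below for every power controller and every encoding of the packets, whether or not the plant is stable (Theorem 4.4).
2. We construct a controller that attains the resulting stability limit, except possibly on its boundary (Theorem 4.7). The limit is the smaller of a Shannon capacity and a Rényi entropy.
3. We show that payload is asymptotically irrelevant for weakly unstable plants (Corollary 4.8). For the numerical example of [1], *empty* packets under data-driven control need about a third of the normalized baseline that constant power needs with packets of any length.

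The construction borrows several ideas. Spending large power on rare events is classical in feedback coding [10,11]. Describing one block's input in the next block goes back to Ahlswede; see [12]. Keeping inputs independent of past outputs is the principle of posterior matching [13]. We also use the alias method [14], a zooming quantizer [15], and an overflow penalty similar to that of [6]. The new step is a system of decoy transmissions, which keeps the use of high power improbable after *every* channel history.

Sections 2 and 3 give the model and the problem. Section 4 contains the results, Section 5 gives examples, and Section 6 concludes.

*Notation:* $\log$ has base 2 and $h_2$ is the binary entropy. $H$, $\mathsf h$ and $\mathsf I$ denote entropy, differential entropy and mutual information. $\|\cdot\|$ is the maximum norm, and $\mathbb E[\xi;\mathcal A]=\mathbb E[\xi 1_{\mathcal A}]$. The eigenvalues of $A$, with multiplicity, are ordered so that $|\lambda_1|\ge\dots\ge|\lambda_n|$, and $\chi_i=\log\max\{|\lambda_i|,1\}$.

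## 2 State Estimation using Finite Packets

The plant is

$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\tag{1}$$

with $x_k\in\mathbb R^n$. The vectors $x_0,w_k,v_k$ are independent, zero-mean and Gaussian, and the noises have covariances $Q\succeq0$ and $R\succ0$. The pair $(A,C)$ is detectable and $(A,Q^{1/2})$ is stabilizable. We do not assume that $A$ is stable.

### 2.1 Local Estimate

The sensor computes $\hat x^s_k=\mathbb E[x_k|y_{1:k}]$. By Kalman filtering theory,

$$\hat x^s_{k+1}=A\hat x^s_k+\nu_{k+1},$$

where $\nu_{k+1}$ is zero-mean Gaussian and independent of $y_{1:k}$. The covariances of $\nu_k$ and of $x_k-\hat x_k^s$ are bounded in $k$.

### 2.2 Channel Model

Fix an integer $K\ge0$ and put $M=2^K$. In slot $k$ the sensor sends a symbol $S_k\in\{1,\dots,M\}$ with power $\omega_k\ge0$. The case $K=0$ is a packet without payload.

Following [1], the packet is dropped with probability $e^{-u_k}$, where $u_k=\alpha\omega_k/(N_0W)$. Here $N_0W$ is the channel noise power and $\alpha$ depends on the modulation. All powers below are in these normalized units.

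Precisely, the arrival indicator is $\gamma_k=1\{E_k<u_k\}$. The $E_k$ are i.i.d. unit exponentials, independent of the plant, its measurements and any randomization at the sensor. The channel input and output are

$$X_k=(S_k,u_k),\qquad Y_k=\gamma_kS_k\in\{0,\dots,M\}.$$

Thus the estimator does not observe the power and cannot tell silence from a drop.

### 2.3 Remote Estimate

The estimator knows $\mathrm I_k=Y_{1:k}$ and computes $\mathbb E[x_k|\mathrm I_k]$, with conditional error covariance $P_k$. It acknowledges $\gamma_k$ before slot $k+1$, so the sensor also knows $\mathrm I_k$. Estimation is *stable* if $\sup_k\operatorname{Tr}\mathbb E[P_k]<\infty$.

## 3 Data-driven Power Control under a Baseline

A *controller* chooses $X_k$ from $y_{1:k}$ and $\gamma_{1:k-1}$, possibly with private randomization. It is *admissible* for a baseline $b>0$ if it obeys the constraint of [1, Section 4.2]:

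$$\mathbb E[u_k|\mathrm I_{k-1}]\le b\quad\text{almost surely, for every }k.\tag{2}$$

This constraint excludes the usual coding methods. A block code with varying power violates it once the estimator can guess the codeword. The sensor also cannot simply raise its power after a run of drops, because the estimator has seen that run. Large power is available only on events that the estimator considers unlikely.

Two rates will describe the answer. The first is the capacity

$$\mathcal C(b)=\sup_{u\ge0,\ \mathbb Eu\le b}\Big\{h_2(\mathbb Ee^{-u})-\mathbb Eh_2(e^{-u})+K(1-\mathbb Ee^{-u})\Big\},\tag{3}$$

where $u$ is a random variable. The expression in braces bounds $\mathsf I(X;Y)$ for any input $X=(S,u)$, with equality when $S$ is uniform and independent of $u$. By Carathéodory's theorem it suffices to consider $u$ with finitely many values.

For the second rate put $d=d(b)=\max\{e^{-b},1/(M+1)\}$ and

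$$\mathcal H_j(b)=-\frac j2\log\Big(d^{1+2/j}+(1-d)^{1+2/j}M^{-2/j}\Big).\tag{4}$$

This is the Rényi entropy of order $1+2/j$ of an output that equals $0$ with probability $d$ and is otherwise uniform. Define

$$\mathcal R_j(b)=\min\{\mathcal C(b),\mathcal H_j(b)\}.$$

Both rates are positive and continuous in $b>0$ and tend to $\log(M+1)$ as $b\to\infty$. They increase strictly while below this limit; for $\mathcal C$ this follows from concavity. Since Rényi entropy does not increase with its order, $\mathcal R_j$ is nondecreasing in $j$.

We study two questions.

1. How small can an admissible controller make $\operatorname{Tr}\mathbb E[P_k]$?
2. For which $A$, $K$ and $b$ is stable estimation possible?

Section 4.2 gives a lower bound for the first. Sections 4.3 and 4.4 show that this bound answers the second.

## 4 Main Results

### 4.1 Preliminaries

We first show that a single bit can be sent very reliably under (2).

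**Lemma 4.1.** *Let $\Omega>b$. A bit known to the sensor can be sent admissibly in $t+1$ slots, where $t=\lceil b^{-1}\ln(\Omega/b)\rceil$, with powers at most $\Omega$. It is decoded correctly unless a packet of power $\Omega$ is dropped.*

*Proof:* Call *loud* a value of the bit whose probability, given the estimator's information, is at most $1/2$. For the other value the sensor stays silent. For the loud value it uses power $b$ for $t$ slots and then, if nothing has arrived, power $\Omega$ once.

After $t$ drops the loud value has posterior probability at most $e^{-bt}\le b/\Omega$, so (2) holds. The estimator decides for the loud value exactly when a packet has arrived. ∎

The next lemma gives the channel input a prescribed law, whatever the law of the message. It is proved in the Appendix.

**Lemma 4.2.** *Let $Z\in\{0,1\}^m$ have a known law, and let $\rho$ be a law on a finite set. From $Z$ and independent randomness one can generate $T\sim\rho$ and a label of $2\lceil\sqrt m\rceil$ bits, such that $T$ and the label determine the first $\min\{m,\lfloor-\log\rho(T)\rfloor\}$ bits of $Z$.*

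For $p\in(0,1)$, let $\Pi_p$ be the law of $\ell$ i.i.d. output letters that equal $0$ with probability $p$ and are otherwise uniform.

Let $\mu$ be a finitely supported law of $X=(S,u)$, with $S$ uniform and independent of $u$. Write $q=\mathbb Ee^{-u}$. Suppose that $\epsilon>0$ and

$$R_0:=\mathsf I(X;Y)-2\epsilon>0,$$

so that $0<q<1$. For small $\eta>0$ put $\Pi^\pm=\frac12(\Pi_{q-\eta}+\Pi_{q+\eta})$.

An output word $\mathbf y$ is an *alarm* if its fraction of zeros differs from $q$ by more than $\eta$. A pair of words $(\mathbf x,\mathbf y)$ is *good* if $\mathbf y$ is not an alarm and

$$\mu^\ell(\mathbf x)\le2^{-\ell(H(X)-\epsilon)},\qquad \Pr\nolimits_\mu(\mathbf x|\mathbf y)\ge2^{-\ell(H(X|Y)+\epsilon)}.\tag{5}$$

Here $\Pr_\mu$ refers to i.i.d. inputs of law $\mu$. By (5), at most $2^{\ell(H(X|Y)+\epsilon)}$ input words are good with a given $\mathbf y$. The following estimates are also proved in the Appendix.

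**Lemma 4.3.** *For every sufficiently small $\eta$ there is $c>0$ such that, for all $\ell$:*

*(a) if $\mathbf y$ is an alarm, then $\Pi_q(\mathbf y)\le2e^{-c\ell}\Pi^\pm(\mathbf y)$;*

*(b) otherwise, $\max\{\Pi_q(\mathbf y),\Pi^\pm(\mathbf y)\}\le2^{-\ell R_0}$ and $\Pr_\mu(\text{not good}\,|\,\mathbf y)\le2e^{-c\ell}$.*

### 4.2 Lower Bound on the Estimation Error

Let $G_\tau=\sum_{i=0}^{\tau-1}A^iQ(A^i)'$, and let $D_j(\tau)$ be the product of its $j$ largest eigenvalues.

**Theorem 4.4.** *Under every admissible controller, for $1\le\tau\le k$ and $1\le j\le n$,*

$$\operatorname{Tr}\mathbb E[P_k]\ge\frac je\,D_j(\tau)^{1/j}\,2^{-2\tau\mathcal R_j(b)/j}.\tag{6}$$

*Proof:* Assume $D_j(\tau)>0$, put $s=2/j$, and condition throughout on $\mathrm I_{k-\tau}$. Let $\xi\in\mathbb R^j$ collect the coordinates of $x_k$ along $j$ leading orthonormal eigenvectors of $G_\tau$. Write $\mathbf Y=Y_{k-\tau+1:k}$.

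The vector $x_k-A^\tau x_{k-\tau}$ has law $\mathcal N(0,G_\tau)$ and is independent of $(x_{k-\tau},\mathrm I_{k-\tau})$. Hence the density of $\xi$ is at most $f=(2\pi)^{-j/2}D_j(\tau)^{-1/2}$. Since Gaussians maximize entropy at a given variance,

$$\operatorname{Tr}\mathbb E[P_k]\ge\frac j{2\pi e}\sum_{\mathbf y}\Pr(\mathbf y)\,2^{s\,\mathsf h(\xi|\mathbf Y=\mathbf y)}.\tag{7}$$

We bound the sum in two ways.

First, given $X_t$, the output $Y_t$ is independent of $(\xi,\mathrm I_{t-1})$. By the chain rule and (2),

$$\mathsf I(\xi;\mathbf Y)\le\sum_t\mathsf I(X_t;Y_t|\mathrm I_{t-1})\le\tau\mathcal C(b).$$

Also $\mathsf h(\xi)\ge-\log f$. By Jensen's inequality the sum in (7) is at least $f^{-s}2^{-s\tau\mathcal C(b)}$.

Second, the density of $\xi$ given $\mathbf y$ is at most $f/\Pr(\mathbf y)$. The sum is therefore at least $f^{-s}\sum_{\mathbf y}\Pr(\mathbf y)^{1+s}$. By Jensen's inequality and (2), $p=\Pr(Y_t=0|\mathrm I_{t-1})\ge e^{-b}$. Thus

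$$\sum_{i=0}^M\Pr(Y_t=i|\mathrm I_{t-1})^{1+s}\ge p^{1+s}+(1-p)^{1+s}M^{-s}\ge2^{-s\mathcal H_j(b)},$$

because the middle expression is convex in $p$ and smallest at $p=1/(M+1)$. Summing out one letter at a time gives $\sum_{\mathbf y}\Pr(\mathbf y)^{1+s}\ge2^{-s\tau\mathcal H_j(b)}$.

Since $f^{-s}=2\pi D_j(\tau)^{1/j}$, the two bounds give (6). ∎

### 4.3 Design of a Block Protocol

The second bound treats the output as a noiseless function of the state. A nearly noiseless channel needs very large power, which (2) forbids on likely events. The following protocol nevertheless attains the rates $\mathcal R_j$, for all $j$ at once.

**Proposition 4.5.** *Let $r_j<\mathcal R_j(b)$ for $j=1,\dots,n$. For all large $\ell$ there are integers $N=(1+o(1))\ell^2$ and $B=O(\ell^2)$ with the following property.*

*Suppose the sensor holds $Z\in\{0,1\}^B$ and a bit $F$, with any known joint law given the estimator's information, together with an independent uniform seed. Let $\mathcal E$ be the event that $E_k\ge\ell^3$ in one of the next $N$ slots. Then there is an admissible protocol for these slots, with powers at most $\ell^3$, and a random $\Lambda\in\{0,\dots,B\}$ such that:*

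*(i) outside $\mathcal E$, the estimator recovers $F$, $\Lambda$ and the first $\Lambda$ bits of $Z$;*

*(ii) given the estimator's initial information, $\mathbb E[2^{-2\Lambda/j};\mathcal E^c]\le2^{-2Nr_j/j}$ for every $j$.*

The idea is as follows. The sensor normally runs a capacity-achieving code. When that code fails, the sensor moves to very high power, while imitating the output law that the estimator expects. This is admissible only if failure remains unlikely to the estimator, even after an output such as a long run of drops. Decoys achieve this: they produce such outputs on purpose and so supply a likelier explanation.

*Proof:* All probabilities are conditional on the estimator's initial information.

**Step 1: parameters.** By continuity, choose $b_0<b_1<b$, a law $\mu$ as in Section 4.1 with mean power at most $b_0$, and $\epsilon>0$, such that

$$R_0>\max\{0,r_j\},\qquad\mathcal H_j(b_1)>r_j\qquad\text{for all }j.$$

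Since $q\ge e^{-b_0}$, we can take $\eta$ as in Lemma 4.3 with $e^{-b_1}\le q-\eta$ and $q+\eta<1$. Set

$$d=d(b_1),\qquad\Omega=\ell^3,\qquad\delta=\ell^{-5},\qquad L=\lceil\sqrt\ell\rceil,\qquad B=\kappa\ell^2.$$

The integer $\kappa\ge H(X)$ is independent of $\ell$ and is fixed in Step 2.

**Step 2: the protocol.** There are $\ell$ rounds of $\ell$ slots each, followed by a trailer. Each round is *ordinary* or *flat*. An ordinary round whose output is an alarm is followed by $L$ flat rounds, or by as many as remain. All other rounds are ordinary. Both ends therefore know the type of a round when it begins.

The sensor privately draws $J\in\{0,\dots,\ell\}$, with $\Pr(J=i)=\delta$ for $i\ge1$. Its state in round $i$ is:

- *waiting*, if $i<J$;
- *decoy*, if $i=J$;
- *active*, if $i>J$ and it has not yet retired;
- *retired*, otherwise.

A waiting or retired sensor is called *boosted*. Let $\mathcal G_i$ consist of the outputs of rounds before $i$, the value of $J$, and the states in rounds $1,\dots,i$. In round $i$, Lemma 4.2 is always applied to the law of the message given $\mathcal G_i$. The resulting word therefore has its prescribed law given $\mathcal G_i$. The sensor follows four rules.

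*Rule 1: active, in an ordinary round.* Put

$$m_1=\lceil\ell(H(X|Y)+\epsilon)\rceil,\qquad m_2=\lfloor\ell(H(X)-\epsilon)\rfloor-m_1\ge\ell R_0-2.$$

The message has $m_1+m_2$ bits. The first $m_1$ identify the input word of the previous Rule 1 round among the words good with that round's output; they are zeros if there was no such round. The others are the next $m_2$ undelivered bits of $Z$.

The sensor converts the message into an input word of law $\mu^\ell$ by Lemma 4.2, and sends that word. If input and output form a good pair, the $m_2$ bits count as delivered. Otherwise nothing is delivered and the sensor retires for the rest of the block.

*Rule 2: decoy, in an ordinary round.* The sensor picks a uniform random sign and sends independent uniform symbols at power $-\ln(q\pm\eta)$. The output has law $\Pi^\pm$. Nothing is delivered.

*Rule 3: active or decoy, in a flat round.* The sensor sends independent uniform symbols at power $-\ln d$. The output has law $\Pi_d$. Nothing is delivered.

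Let $a_i$ and $\delta_i$ be the probabilities of being active and of being a decoy in round $i$, given the earlier outputs. Step 3 shows inductively that $\delta_i=\delta$. Given those outputs, an unboosted sensor produces the output law

$$\bar\Pi_i=\begin{cases}\dfrac{a_i\Pi_q+\delta_i\Pi^\pm}{a_i+\delta_i}&\text{in an ordinary round},\\[2mm]\Pi_d&\text{in a flat round}.\end{cases}\tag{8}$$

*Rule 4: boosted, in any round.* Obtain $\rho_i$ from (8) by replacing each $\Pi_p$, including the two in $\Pi^\pm$, with $\Pi_{p'}$, where

$$1-p'=\frac{1-p}{1-e^{-\Omega}}.$$

Fix $\kappa$ so that, for large $\ell$, every word has probability at least $2^{-\kappa\ell}$ under all these product laws.

By Lemma 4.2, the sensor converts the next $\kappa\ell$ undelivered bits into a word $T\sim\rho_i$. It is silent where $T$ has a zero and sends the other letters with power $\Omega$. The output then has law exactly $\bar\Pi_i$. The first $\lfloor-\log\rho_i(T)\rfloor$ bits count as delivered.

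Let $\Lambda$ be the total number of delivered bits. No round delivers more than $\kappa\ell$, so $Z$ is long enough.

The trailer contains $F$, $J$, the round of retirement if any, all labels from Lemma 4.2, and the input word of the last good Rule 1 round if any. It is padded to a fixed length $O(\ell^{3/2})$ and sent bit by bit using Lemma 4.1. Hence $N=\ell^2+O(\ell^{3/2}\log\ell)$.

**Step 3: admissibility.** Fix the outputs before round $i$. The output of round $i$ has law $\bar\Pi_i$ given that the sensor is unboosted. It has the same law given any $\mathcal G_i$-event on which the sensor is boosted. So it has law $\bar\Pi_i$ overall, and observing any part of it leaves the probability of each such event unchanged.

In particular, $\{J=i'\}$ keeps probability $\delta$ until round $i'$ begins. Thus $\delta_i=\delta$, and the probability of waiting is always at most $\ell\delta$.

Likewise, the probability of being retired changes only through new retirements. Given the output $\mathbf y$ of an ordinary round $i$, the probability of retiring in that round is

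$$\frac{a_i\Pi_q(\mathbf y)\Pr_\mu(\text{not good}\,|\,\mathbf y)}{\bar\Pi_i(\mathbf y)}\le\frac{2e^{-c\ell}}\delta.$$

For an alarm, this follows from $\bar\Pi_i\ge\delta\Pi^\pm$ and Lemma 4.3(a). For other outputs it follows from $\bar\Pi_i\ge a_i\Pi_q$ and Lemma 4.3(b).

So in every slot of every round, after every output history, the sensor is boosted with probability at most $\ell\delta+2\ell e^{-c\ell}/\delta$.

Rules 2 and 3 use power at most $b_1$. Under Rule 1 the inputs are i.i.d. given $\mathcal G_i$. Each is therefore independent of the preceding outputs of the round and has mean power at most $b_0$. Consequently

$$\mathbb E[u_k|\mathrm I_{k-1}]\le b_1+\ell^{-1}+2\ell^9e^{-c\ell}\le b$$

for large $\ell$. The trailer is admissible by Lemma 4.1.

**Step 4: decoding.** Outside $\mathcal E$, no packet of power $\Omega$ is dropped. The estimator thus reads the trailer correctly and knows every $\mathcal G_i$.

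In a boosted round the output equals $T$, which together with the label gives the delivered bits.

In a good Rule 1 round, the input word and the label give the whole message, by (5) and Lemma 4.2. The trailer supplies the input word of the last such round. Its message identifies the input word of the previous one, and so on backwards. Concatenating the delivered bits of all rounds proves (i).

**Step 5: throughput.** Give round $i$, with output $\mathbf y$, the score

$$\sigma_i=\begin{cases}\ell R_0&\text{if it is ordinary},\\-\log\Pi_d(\mathbf y)&\text{if it is flat}.\end{cases}$$

Then $0\le\sigma_i\le\kappa\ell$. Call a round *exceptional* if it is one of the following:

- an ordinary round with an alarm;
- the decoy round or the round of retirement;
- a flat round in which the sensor is active.

There are at most $L+1$ rounds of the first kind, since they are more than $L$ rounds apart. There are at most $L$ of the last kind. Indeed, an alarm in an ordinary round retires an active sensor, so these rounds all belong to one flat run triggered no later than round $J$. In total, at most $2L+3$ rounds are exceptional.

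Outside $\mathcal E$, every other round delivers at least $\sigma_i-2$ bits. For a good Rule 1 round this is the bound on $m_2$. For a boosted round, $\mathbf y=T$ and

$$\bar\Pi_i(T)\ge(1-e^{-\Omega})^\ell\rho_i(T)\ge\rho_i(T)/2.$$

Such a round delivers at least $-\log\bar\Pi_i(\mathbf y)-2$ bits, which is at least $\sigma_i-2$ by (8) and Lemma 4.3(b). Hence

$$\Lambda\ge\sum_i\sigma_i-O(\ell^{3/2})\quad\text{on }\mathcal E^c.$$

Put $s=2/j$. Given the earlier outputs, the mean of $2^{-s\sigma_i}$ is $2^{-s\ell R_0}$ in an ordinary round. In a flat round it is

$$\sum_{\mathbf y}\Pi_d(\mathbf y)^{1+s}=2^{-s\ell\mathcal H_j(b_1)}.$$

Successive conditioning gives

$$\mathbb E[2^{-s\Lambda};\mathcal E^c]\le2^{-s\ell^2\min\{R_0,\mathcal H_j(b_1)\}+O(\ell^{3/2})}.$$

This implies (ii) for large $\ell$. None of the constants depends on the law of $(Z,F)$. ∎

### 4.4 The Stability Threshold

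We combine the protocol with a successively refined quantizer. Take a box $\prod_i[-g_i,g_i]$ with $g_1\ge\dots\ge g_n\ge1$. Halve it repeatedly along a longest side, breaking ties by index. After $m$ cuts all cells are congruent. Let $\varphi(m)$ be half the length of their longest side, so that $2^{-m}\le\varphi(m)\le g_1$.

**Lemma 4.6.** $\varphi(m)\le2\max_j(g_1\cdots g_j2^{-m})^{1/j}$.

*Proof:* The case $m=0$ is clear. Otherwise, suppose that exactly $j$ coordinates have been cut. Each was a longest side when last cut, so its present half-length is at least $\varphi(m)/2$. The product of these $j$ half-lengths is at most $g_1\cdots g_j2^{-m}$. ∎

**Theorem 4.7.** *Consider the model of Section 2, with any integer $K\ge0$ and baseline $b>0$.*

*(a) If*

$$\chi_1+\dots+\chi_j<\min\{\mathcal C(b),\mathcal H_j(b)\}\qquad\text{for }j=1,\dots,n,\tag{9}$$

*then some deterministic admissible controller with bounded power gives stable estimation.*

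*(b) If the reverse strict inequality holds for some $j$, then $\operatorname{Tr}\mathbb E[P_k]$ grows exponentially under every admissible controller.*

*Proof of (a):* Choose $\epsilon'>0$ and $r_j$ such that

$$\sum_{i\le j}(\chi_i+\epsilon')<r_j<\mathcal R_j(b).$$

Apply Proposition 4.5, and put $g_i=2^{N(\chi_i+\epsilon')}$ and $\Gamma=16g_1^2$. Work in a real Jordan basis, ordered by decreasing modulus. For large $\ell$ we have $|(A^Nv)_i|\le g_i\|v\|$ for all $v$.

By Lemma 4.6, given the estimator's information at the start of a block,

$$\mathbb E[\varphi(\Lambda)^2;\mathcal E^c]\le4\sum_j(g_1\cdots g_j2^{-Nr_j})^{2/j}=o(1).\tag{10}$$

Here and below, $o(1)$ refers to $\ell\to\infty$ and is uniform over blocks.

*The controller.* Blocks start after times $t=1,1+N,1+2N,\dots$, and the sensor is silent in slot 1. At each such time, both ends hold a centre $\bar x$ and a radius $\Delta\ge\Delta_0$, which are functions of $\mathrm I_t$. Initially $\bar x=0$ and $\Delta=\Delta_0$, where $\Delta_0$ is chosen below. Put

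$$\zeta=\hat x_t^s-\bar x,\qquad\vartheta=\|\zeta\|/\Delta,\qquad F=1\{\vartheta>1\}.$$

If $F=0$, then $A^N\zeta/\Delta$ lies in the box, and $Z$ records its side in each of the first $B$ cuts. If $F=1$, let $Z=0$. The sensor sends $(Z,F)$ by Proposition 4.5.

The seed can be taken from the measurements. The triple $(\mathrm I_t,Z,F)$ takes finitely many values, so the first entry of $y_t$ has a density given this triple. Its conditional distribution function, evaluated at that entry, is uniform and independent of the triple. With this seed the controller is deterministic.

After the block, both ends update using the *decoded* values, taking $F=1$ if decoding is impossible:

- If $F=0$, set $\bar x^+=A^N\bar x+\Delta z$ and $\Delta^+=\max\{2\Delta\varphi(\Lambda),\Delta_0\}$, where $z$ is the centre of the decoded cell.
- If $F=1$, set $\bar x^+=A^N\bar x$ and $\Delta^+=\Gamma\Delta$.

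*A Lyapunov function.* Let $\psi(r)=1$ for $r\le1$ and $\psi(r)=(\Gamma r)^4$ for $r>1$. Define

$$V=\Delta^2\psi(\vartheta)\ge\max\{\Delta^2,\|\zeta\|^2\}.$$

The next offset is $\zeta^+=\bar\zeta+\xi$, where $\bar\zeta=A^N\hat x^s_t-\bar x^+$ and $\xi=\hat x^s_{t+N}-A^N\hat x^s_t$. The block uses no measurement taken after time $t$, so $\xi$ is independent of $(\bar\zeta,\Delta^+)$. It is Gaussian with covariance bounded in $t$.

For given $\ell$, choose $\Delta_0$ so large that $\mathbb E\psi(2\|\xi\|/\Delta_0)\le2$ in every block. Since $\psi\ge1$ and $\psi(r+r')\le\psi(2r)+\psi(2r')$,

$$\mathbb EV^+\le3\,\mathbb E\bar V,\qquad\bar V:=(\Delta^+)^2\,\psi(2\|\bar\zeta\|/\Delta^+).$$

We bound $\bar V$ on three events.

1. On $\mathcal E^c\cap\{F=0\}$, we have $\|\bar\zeta\|\le\Delta\varphi(\Lambda)\le\Delta^+/2$. Hence $\bar V\le\Delta_0^2+4\Delta^2\varphi(\Lambda)^2$. Since $\Delta$ is a function of $\mathrm I_t$, (10) bounds the contribution to $\mathbb E\bar V$ by $\Delta_0^2+o(1)\mathbb EV$.

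2. On $\mathcal E^c\cap\{F=1\}$, we have $\|\bar\zeta\|\le g_1\vartheta\Delta$. Hence $\bar V\le\Gamma^2\Delta^2(2g_1\vartheta)^4=V/16$.

3. On $\mathcal E$, whatever is decoded, $2^{-B}\Delta\le\Delta^+\le\Gamma\Delta$ and $\|\bar\zeta\|\le g_1\Delta(\vartheta+1)$. Hence
$$\bar V\le\Gamma^2(2^{B+2}g_1\Gamma)^4V=2^{O(\ell^2)}V.$$
The event $\mathcal E$ is independent of $V$ and has probability at most $Ne^{-\ell^3}$. Its contribution is $o(1)\mathbb EV$.

The $o(1)$ terms do not depend on $\Delta_0$. For a large fixed $\ell$ we obtain

$$\mathbb EV^+\le3\Delta_0^2+\tfrac12\mathbb EV.$$

Initially $\mathbb EV<\infty$, so $\mathbb E\|\zeta\|^2$ is bounded over all blocks. The estimate $A^{k-t}\bar x$, used for $t\le k<t+N$, therefore has bounded mean-square error. The conditional mean does at least as well.

*Proof of (b):* Since $\mathcal R_j$ is positive and nondecreasing in $j$, we may assume $|\lambda_j|>1$. Choose $U$ with orthonormal rows such that $UA=A_uU$, where $A_u$ carries the eigenvalues of modulus greater than one.

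Stabilizability makes $(A_u,UQ^{1/2})$ controllable, so $UG_nU'\succeq c_0I$ for some $c_0>0$. For $k\ge n$,

$$UG_kU'\succeq c_0A_u^{k-n}(A_u^{k-n})'.$$

By Weyl's inequality [16, Theorem 3.3.2], the product of the $j$ largest singular values of a matrix is at least the product of its $j$ largest eigenvalue moduli. With eigenvalue interlacing, this gives

$$D_j(k)\ge c_0^j\,2^{2(k-n)(\chi_1+\dots+\chi_j)}.$$

Now apply Theorem 4.4 with $\tau=k$. ∎

Suppose $0<\sum_i\chi_i<\log(M+1)$, and let $b_K^*$ be the infimum of the baselines satisfying (9). By the monotonicity noted in Section 3, stable estimation is possible for $b>b_K^*$ and impossible for $b<b_K^*$.

**Corollary 4.8.** *Let $0<\sum_i\chi_i<1$ and*

$$\beta=\max_{1\le j\le n}\frac{2\ln2}{j+2}\,(\chi_1+\dots+\chi_j).$$

*Then $\beta\le b_K^*\le b_0^*$ for every $K$. For fixed $n$, $b_0^*/\beta\to1$ as $|\lambda_1|\downarrow1$.*

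*Proof:* Since $d\ge e^{-b}$, (4) gives $\mathcal H_j(b)\le(j+2)b/(2\ln2)$. Hence $b_K^*\ge\beta$. A sensor can always use a single symbol, so $b_K^*\le b_0^*$.

Now let $K=0$ and $b\to0$. Expanding (4) gives $\mathcal H_j(b)\sim(j+2)b/(2\ln2)$. In (3), take $u=1$ with probability $b$ and $u=0$ otherwise. This yields

$$\mathcal C(b)\ge h_2\big((1-e^{-1})b\big)-b\,h_2(e^{-1}),\tag{11}$$

so $\mathcal C(b)/b\to\infty$. For any $\epsilon>0$, the baseline $(1+\epsilon)\beta$ thus satisfies (9) once $\beta$ is small. ∎

**Remark 4.9.** The two terms in (9) govern different regimes. The proof above shows that the Rényi term is the smaller one at low power. For $b\ge\ln(M+1)$ it equals $\log(M+1)$, and the capacity decides.

### 4.5 Extension to Closed-loop Control

Stabilization by a control input is raised as future work in [1]. Add a term $\mathsf B\mathsf u_k$ to (1), with $(A,\mathsf B)$ stabilizable and $\mathsf u_k$ a function of $\mathrm I_k$. Then $x_k=x_k^\circ+f_k$, where $x^\circ_k$ obeys (1) and the forced response $f_k$ is known to both ends. The sensor can subtract $Cf_k$ from its measurement.

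If $x_k$ is bounded in mean square, then $-f_k$ is a stable estimate of $x_k^\circ$. Conversely, let $\hat x_k^\circ$ be a stable estimate. Put $\mathsf u_k=\mathsf L(\hat x_k^\circ+f_k)$ with $A+\mathsf{BL}$ stable. Then

$$x_{k+1}=(A+\mathsf{BL})x_k-\mathsf{BL}(x_k^\circ-\hat x_k^\circ)+w_k,$$

which is bounded in mean square. So (9) is sufficient for mean-square stabilization, and its non-strict version is necessary.

## 5 Examples

### 5.1 Comparison with Constant Power

The simulations in [1] use

$$A=\begin{bmatrix}0.99&0.3\\0.1&0.7\end{bmatrix}.$$

Its eigenvalues are approximately $1.0709$ and $0.6191$, so this plant is in fact unstable. With constant power $b$ and one unstable mode, the mean-square condition of [7] is

$$\lambda_1^2\big(e^{-b}+(1-e^{-b})4^{-K}\big)<1.$$

The bound (11) holds for every $K$ and gives $\mathcal C(b)>0.14>\chi_1$ for $b\ge0.0456$. The data-driven threshold is therefore the smallest positive root of

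$$\lambda_1^2\big(e^{-3b}+(1-e^{-b})^34^{-K}\big)=1.$$

The critical normalized baselines are as follows.

| Payload $K$ | Constant power | Data-driven power |
|---|---|---|
| 0 | none suffices | 0.04569 |
| 1 | 0.1871 | 0.04567 |
| 4 | 0.1376 | 0.04566 |
| $K\to\infty$ | 0.1370 | 0.04566 |

For this plant, no packet length and no admissible controller can improve on the empty-packet threshold by as much as $0.1\%$.

### 5.2 Comparison with Many Unstable Modes

Let $A=\lambda I_n$ with $\lambda>1$, and let $K\ge1$. Suppose the power is not data-driven, so that $u_k\le b$ is a function of $\mathrm I_{k-1}$. Then $\mathsf I(X_k;Y_k|\mathrm I_{k-1})\le Kb$. The first bound in the proof of Theorem 4.4 shows that stability requires

$$b\ge\frac{n\ln\lambda}{K\ln2}.$$

By Corollary 4.8, $b_K^*\sim\frac{2n}{n+2}\ln\lambda$ as $\lambda\downarrow1$. In this limit, data-driven control lowers the required baseline by a factor of at least $(n+2)/(2K\ln2)$. For a fixed packet length, the saving is thus unbounded in the dimension.

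## 6 Conclusion

We found the stability threshold of data-driven power control with finite packets, under the channel law and conditional power constraint of [1]. The result holds in every dimension and for every packet length, including zero.

Stability at the critical baseline itself is not decided. The construction establishes a limit and is not a practical design. It uses long blocks, exact posterior calculations and a large, though finite, peak power, and its error bound may be large. The threshold under a prescribed peak power remains open.

## Appendix

*Proof of Lemma 4.2:* Put $g=\lceil\sqrt m\rceil$. Pad $Z$ with zeros and split it into $g$ pieces $Z^1,\dots,Z^g$ of $g$ bits each.

The alias decomposition [14] states that a law on $r$ points is the average of $r$ laws, each supported on at most two points. Hence

$$\Pr(z^i|z^{1:i-1})=2^{-g}\sum_{v\in\{0,1\}^g}\pi_{i,v}(z^i|z^{1:i-1}),$$

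where each $\pi_{i,v}(\cdot|z^{1:i-1})$ has at most two support points. Consider the joint law

$$\Pr(z^{1:g},v^{1:g})=\prod_{i=1}^g2^{-g}\pi_{i,v^i}(z^i|z^{1:i-1}).$$

Summing over $v^{1:g}$ gives the law of $Z$. Summing over $z^g,z^{g-1},\dots,z^1$ in turn gives the uniform law.

Draw $v^{1:g}$ from its conditional law given $Z$, and append independent fair bits. The result is the binary expansion of a uniform point of $[0,1)$. Partition $[0,1)$ into half-open intervals whose lengths are the masses of $\rho$, and let $T$ index the interval containing the point. Then $T\sim\rho$.

Let $m'=\min\{m,\lfloor-\log\rho(T)\rfloor\}$. The interval of $T$ meets at most two dyadic intervals of length $2^{-m'}$. One label bit therefore determines the first $m'$ bits of $v^{1:g}$. One further bit for each complete piece determines $Z^1,Z^2,\dots$ in turn. Fewer than $g$ of the first $m'$ bits of $Z$ remain, and these are written into the label directly. The label has at most $1+g+(g-1)=2g$ bits. ∎

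*Proof of Lemma 4.3:* Let $p$ be the fraction of zeros in $\mathbf y$.

(a) If $p>q+\eta$, then

$$\frac1\ell\ln\frac{\Pi_{q+\eta}(\mathbf y)}{\Pi_q(\mathbf y)}=p\ln\frac{q+\eta}q+(1-p)\ln\frac{1-q-\eta}{1-q}.$$

The right side increases with $p$, and at $p=q+\eta$ it is a positive relative entropy. The case $p<q-\eta$ is symmetric. Since $\Pi^\pm\ge\frac12\Pi_{q\pm\eta}$, part (a) follows.

(b) The quantity $-\ell^{-1}\log\Pi_{p'}(\mathbf y)$ is a continuous function of $(p,p')$. At $(q,q)$ it equals $H(Y)>R_0$. This gives the first claim for small $\eta$.

Given $\mathbf y$, the input letters are independent. The variables $-\log\mu(X_t)$ and $-\log\Pr_\mu(X_t|y_t)$ are bounded, because $\mu$ has finite support. By symmetry among the symbols, their conditional means depend only on whether the output letter $y_t$ is zero.

The averages of these means over $t$ are thus affine in $p$, and equal $H(X)$ and $H(X|Y)$ at $p=q$. For small $\eta$ and $|p-q|\le\eta$, they lie within $\epsilon/2$ of these values. Hoeffding's inequality bounds the probability that each inequality in (5) fails by $e^{-c\ell}$. ∎
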